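# Online Learning with Abstention and an Unknown Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Margin guarantees for online learning with abstention take the margin $\gamma$ as an input. We determine the cost of removing that input for confidence-based linear experts. In the adversarial setting, for each $B\in[\sqrt T,T]$, there is an algorithm that loses at most $B$ more than always abstaining and has regret $\tilde O(B+T/(B\gamma^2))$ at every margin. Our main result is that this trade-off is optimal up to logarithmic factors, already on i.i.d. data and for arbitrary algorithms. In particular, the rate $\sqrt T/\gamma$ for a known margin becomes $T^{2/3}/\gamma$ when all margins must be served at once. The lower bound persists, up to a factor $T^\varepsilon$, when the Bayes-optimal rule is itself a linear expert with a hard margin. For Gaussian inputs, it holds with the dimension in place of $\gamma^{-2}$.

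## 1. Introduction

A learner that may abstain always has a safe course of action: it can pay the abstention cost at every round. It then sees no labels, and so it cannot find out whether predicting would have been better. A diagnostic system, for example, could refer every case to a specialist. Its designer would like it to cost little more than that if the available measurements are useless, and to exploit them if they support a good classifier, even one with a small margin.

Cortes et al. (2018) introduced this online scenario. For $K$ experts, their algorithm EXP3-ABS has regret $O(\eta T+(\ln K)/\eta)$ with learning rate $\eta$. They also proposed two infinite families of experts: linear pairs $(w^\top x,\,|w^\top x|-\theta)$, for which they gave no guarantee, and Lipschitz pairs. For the second family, they bounded the regret by a sublinear term plus the number of inputs within a margin $\gamma$ of the abstention boundary. Their algorithm must be given $\gamma$.

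Foster and Krishnamurthy (2018) extended margin bounds to general contextual bandits, with the rate $(T/\gamma)^{2/3}$ for linear classes. They observed that classical margin bounds hold for all $\gamma$ at once, and singled out learning $\gamma$ online as a difficulty.

Earlier work does not settle whether this is possible. Marinov and Zimmert (2021) ruled out model selection over arbitrary policy classes. Their tight trade-off, however, needs either an adaptive adversary or a learner that chooses its policy without looking at the input, and their i.i.d. instances have exponentially small Euclidean margins. For structured classes there are positive results. One can adapt to the dimension of a well-specified linear model (Foster et al., 2019), and to the number of switches against an oblivious adversary (Zhang, 2026).

We show that, for linear pairs, neither the linear structure nor i.i.d. data makes adaptation to the margin any cheaper. In Section 3, we derive from EXP3-ABS a family of dimension-free margin bounds, one for each learning rate. In Section 4, we prove that no algorithm improves on this family by more than logarithmic factors, even in the stochastic setting. We then prove lower bounds under two further assumptions that usually help the learner: an optimal rule that lies in the class with a hard margin, and Gaussian inputs. Appendix A gives the origins of the techniques, and Appendices B and C contain all proofs.

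## 2. Learning Problem

Fix an abstention cost $c\in(0,1/2)$. Except in Section 4.4, the input space $\mathcal X$ is the unit ball of $\ell_2$. At round $t\in[T]$, the learner receives $x_t\in\mathcal X$ and then predicts $+1$, predicts $-1$, or abstains. A prediction incurs the zero-one loss and reveals the label $y_t\in\{\pm1\}$. An abstention costs $c$ and reveals nothing. We write $z_t=(x_t,y_t)$ and denote the learner's total loss by $\widehat L_T$. The learner may be randomized and need not follow any expert.

The experts are the pairs
$$\mathcal E=\{\xi=(h,r):\ h(x)=w^\top x,\ r(x)=|w^\top x|-\theta,\ \|w\|\le1,\ \theta>0\},$$
with loss $L(\xi,z)=1_{yh(x)\le0}1_{r(x)>0}+c\,1_{r(x)\le0}$. For $\gamma\in(0,1)$, let $M_T(\xi,\gamma)$ be the number of rounds with $|r(x_t)|\le\gamma$. The *margin regret* of an algorithm $\mathcal A$ is
$$R_T(\mathcal A,\gamma)=\sup_{\xi\in\mathcal E}\ \mathbb E\Big[\widehat L_T-\sum_{t=1}^TL(\xi,z_t)-M_T(\xi,\gamma)\Big].$$
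A bound on this quantity gives a guarantee of the same form as Theorem 2 of Cortes et al. (2018). That theorem smooths the zero-one loss where $|h(x)|\le\gamma$. For pairs in $\mathcal E$, this affects only rounds counted by $M_T$, and our results hold with either version of $L$.

In the *adversarial setting*, the sequence $(z_t)$ is arbitrary and fixed in advance. In the *stochastic setting*, it is drawn i.i.d. from a distribution $\mathcal D$. With $p(x)=\Pr[y=-1\mid x]$, the optimal rule for $\mathcal D$ is *Chow's rule* (Chow, 1970). It predicts $+1$ if $p(x)<c$, predicts $-1$ if $p(x)>1-c$, and abstains otherwise.

We call an algorithm *$B$-safe* if $\mathbb E[\widehat L_T]\le cT+B$ for every distribution. The pair $\xi_0$ with $w=0$ and $\theta=1$ always abstains and has $M_T(\xi_0,\gamma)=0$. Hence an algorithm that guarantees regret $B$ at any one margin is $B$-safe.

Throughout, $C$ denotes a positive constant that may change between occurrences. Constants, and the threshold implicit in "$T$ sufficiently large", depend only on $c$, and on $\varepsilon$ where it appears. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\ln T$.

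## 3. Adversarial setting

We begin with the upper bound. It combines EXP3-ABS, started from a non-uniform prior, with the device of Ben-David et al. (2009) of creating one expert for each possible pattern of updates of a mistake-bounded learner, here the Perceptron.

**Theorem 1.** *For every $B\in[\sqrt T,T]$, there is a $B$-safe algorithm $\mathcal A_B$ such that, for every sequence and all $\gamma\in(0,1)$,*
$$R_T(\mathcal A_B,\gamma)\le B+\frac{12\,T\ln(32T)}{B\gamma^2}.$$

The algorithm uses exponentially many experts, so it serves only as an information-theoretic benchmark. If $\gamma$ is known, tuning $B$ gives regret $\tilde O(\sqrt T/\gamma)$.

If labels were always revealed, this rate would hold for all $\gamma$ at once. One would simulate $\mathcal A_B$ for $B=\sqrt T,2\sqrt T,4\sqrt T,\dots$ and combine the copies by exponential weights, at an extra cost of $O(\sqrt{T\ln\ln T})$. The obstruction in the next section is therefore due to the labels lost through abstention.

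## 4. Stochastic setting

### 4.1. Selection problem

When the labels carry no information, a safe algorithm can afford few predictions. To exploit this, we plant a good expert in such a way that a few labels do not even reveal its existence.

A *planted family* consists of an input distribution $\mu$, functions $\psi_u:\mathcal X\to[-1,1]$ and sets $A_u\subseteq\mathcal X$ indexed by $u\in\{\pm1\}^N$, and numbers $a,\beta\in(0,1]$ and $\Delta_0\in(0,1/2]$, such that:

1. $\mathbb E_\mu[(\psi_u-\beta)1_{A_u}]\ge a$ for all $u$;
2. for all $\Delta\in(0,\Delta_0]$, the number $q=c+\beta\Delta$ satisfies $q\le1/2$ and $q-\Delta\psi_u\ge0$.

Given $\Delta$, let $\mathcal D_0$ and $\mathcal D_u$ have input distribution $\mu$ and conditional probabilities
$$p_0(x)=q,\qquad p_u(x)=q-\Delta\psi_u(x).$$
Under $\mathcal D_0$, abstaining is always optimal. Under $\mathcal D_u$, the rule $\xi_u$ that predicts $+1$ on $A_u$ and abstains elsewhere has expected loss at most $c-a\Delta$.

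Let $Q$ be the number of predictions made by the learner. Let $\Pr_0$ be the law of the interaction under $\mathcal D_0$, and $\overline{\Pr}$ its law under $\mathcal D_u$ for a uniformly random $u$. The family is *$m$-hidden* if, for every learner, every $\Delta\le\Delta_0$ and every integer $n\ge1$ with $n\Delta^2\le m$,
$$\overline{\Pr}[Q\ge n]\le{\Pr}_0[Q\ge n]+a/8.$$

**Proposition 1.** *Consider an $m$-hidden family and a $B$-safe algorithm with $B\ge1$. Set $\Delta=\min\{\Delta_0,\,a\beta m/(16B)\}$. Then, for some $u$, the expected regret $R$ against $\xi_u$ under $\mathcal D_u$ satisfies*
$$\max\{B,R\}\ge a^2\beta\Delta T/64 .$$

Hiding a linear expert meets two obstacles. First, a linear signal in dimension $N$ can be detected with about $\sqrt N$ labels, far fewer than are needed to learn it (Kong and Valiant, 2018). The function $\psi_u$ must thus be correlated with a halfspace but not with linear functions.

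Second, the learner sees $x_t$ before deciding whether to obtain its label. Suppose that $\psi_u(x)$ is the product of three coordinates of $u$ specified by $x$, and that $\Delta$ is constant. On randomly chosen inputs, detection takes order $N$ labels. If $T\gg N^3$, however, the learner can label a few inputs and wait for them to recur. Two labels at the same input are correlated under $\overline{\Pr}$ and independent under $\Pr_0$, so a constant number of labels suffices. A lower bound has to cover every selection strategy of this kind.

### 4.2. The optimal trade-off

Our first construction lets each input specify about $\ln T$ coordinates of $u$, with signs. The function $\psi_u$ is their parity, and the planted expert accepts according to their majority.

**Theorem 2.** *Let $T$ be sufficiently large, $B\in[\sqrt T,T]$ and $\gamma\in(0,1)$. For every $B$-safe algorithm $\mathcal A$, there is a distribution for which*
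$$\max\{B,\ R_T(\mathcal A,\gamma)\}\ \ge\ \frac{C}{\ln^5T}\,\min\Big\{T,\ \frac{T}{B\gamma^2}\Big\}.$$

The algorithm may know $\gamma$ and the input distribution. Its safety is used only on a distribution where the label is independent of the input.

Theorems 1 and 2 together describe all achievable margin guarantees. Take any algorithm, and let $B$ be the larger of $\sqrt T$ and its worst-case regret at margin $1/2$. Margin regret is non-increasing in $\gamma$. So at every $\gamma\le1/2$, the larger of $\sqrt T$ and its worst-case regret is $\tilde\Omega(\min\{T,B+T/(B\gamma^2)\})$, which is what $\mathcal A_B$ achieves.

**Corollary 1.** *In both settings, the least $V$ for which one algorithm guarantees $R_T(\mathcal A,\gamma)\le V/\gamma$ for all $\gamma$ is $\tilde\Theta(T^{2/3})$. Moreover, for no fixed $\alpha\in(0,1/2]$ can an algorithm guarantee $R_T(\mathcal A,\gamma)=\tilde O(T^{1-\alpha}\gamma^{-2\alpha})$ for all $\gamma$.*

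The case $\alpha=1/3$ is the rate of Foster and Krishnamurthy (2018). Their linear margin bound therefore cannot hold for all margins simultaneously (see Appendix A).

The construction also limits what can be achieved for finitely many experts.

**Corollary 2.** *Let $T$ be sufficiently large and $K\ge2$. There is a family of at most $K$ pairs from $\mathcal E$, containing $\xi_0$, with the following property. For every $B\in[\sqrt T,T]$ and every $B$-safe algorithm, the regret $R$ against this family satisfies, for some distribution,*
$$\max\{B,R\}\ge\frac{C}{\ln^3T}\min\Big\{T,\frac{T\ln K}{B}\Big\}.$$

With $B$ of order $\eta T$, these are the two terms in Theorem 1 of Cortes et al. (2018). Thus, even on i.i.d. data, reducing the regret against the single expert $\xi_0$ to $\eta T$ forces the term $(\ln K)/\eta$ against the others, up to logarithmic factors.

### 4.3. Chow's rule in the class

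In Theorem 2, the planted expert is good but the optimal rule is not linear. The next result shows that this mismatch is not the cause of the trade-off.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. Let $T$ be sufficiently large, $B\in[\sqrt T,T]$ and $\gamma\in(0,1)$. For every $B$-safe algorithm $\mathcal A$, there is a distribution under which Chow's rule is a pair $(h,r)\in\mathcal E$ with $|r(x)|>\gamma$ almost surely, and*
$$\max\{B,\ R_T(\mathcal A,\gamma)\}\ \ge\ C\min\Big\{T,\ \frac{T^{1-\varepsilon}}{B\gamma^2}\Big\}.$$
*If $\gamma^{-2}\ge BT^\varepsilon$, the distribution can be chosen so that Chow's rule never makes a wrong prediction.*

For example, suppose that an algorithm never loses more than $T^{0.6}$ relative to always abstaining. Then it has linear regret on a problem whose optimal rule is an error-free linear pair with margin $T^{-0.31}$. An algorithm tuned to that margin has regret $\tilde O(T^{0.81})$.

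### 4.4. Gaussian inputs

The preceding distributions are discrete, which allows a hard margin. We now take $x=(1,g)$ with $g\sim\mathcal N(0,I_d)$, so that the dimension replaces the margin as the measure of complexity.

**Theorem 4.** *Let $T$ be sufficiently large, $B\in[\sqrt T,T]$ and $d\ge1$. Consider any algorithm that is $B$-safe for these inputs. There is a conditional distribution of the label under which Chow's rule predicts $+1$ on a halfspace and abstains elsewhere, and the regret $R$ against Chow's rule satisfies*
$$\max\{B,R\}\ \ge\ \frac{C}{\ln^8T}\min\Big\{T,\ \frac{Td}{B}\Big\}.$$

This is again tight up to logarithmic factors. Halfspaces have a $(1/T)$-net of size $T^{O(d)}$ for the probability of disagreement (Haussler, 1995). Inequality (1) in Appendix B, applied to this net and $\xi_0$, gives a $B$-safe algorithm with regret $O(B+Td\ln(T)/B)$ against all such rules.

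When expected losses are linear in well-conditioned features, Foster et al. (2019) obtain regret $\tilde O(T^{2/3}d^{1/3})$ without knowing the relevant dimension $d$. Theorem 4, with $B$ and $d$ of order $T^{2/3}$, shows that no such guarantee is possible when only the optimal decision boundary is linear.

The proof takes $\psi_u$ to be a clipped cubic polynomial of $u^\top g$. Its main step shows that, in the second-moment bound, adaptively choosing which of $T$ inputs to label is worth only a polylogarithmic factor.

## 5. Conclusion

For linear experts, the trade-off produced by the learning rate of EXP3-ABS is the best available to any algorithm, up to logarithmic factors, in both the adversarial and the stochastic settings. Margin guarantees at the tuned rate therefore require committing to a margin. We do not know whether the factor $T^\varepsilon$ in Theorem 3 can be made polylogarithmic. Our hard distributions have growing dimension, and we make no claim about Lipschitz pairs in a fixed dimension.

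## A. Further Related Work

Trade-offs between the regrets against different bandit arms were characterized by Lattimore (2015). The closest work to ours is Marinov and Zimmert (2021). Proposition 1 follows their scheme, which combines an uninformative safe action with a test between a null distribution and a mixture of planted ones.

On i.i.d. data, they prove the trade-off of Corollary 2, without logarithmic losses, for learners that select a policy independently of the current input. For general learners they exclude rates of the form $T^{1-\alpha}(\ln K)^\alpha$, but do not obtain the full trade-off. Their policies are the coordinates of a uniformly random point of a $K$-dimensional cube. As linear classifiers these have margin $K^{-1/2}$, so their bound contains $\ln(1/\gamma)$ where ours contains $\gamma^{-2}$.

For switching comparators, the corresponding obstruction disappears when the adversary is oblivious (Qian and Wei, 2026; Zhang, 2026). Theorem 2 shows that for margins it does not.

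The functions $\psi_u$ are borrowed in spirit from computational lower bounds. The correlation between sparse parities and threshold functions was used by Feige (2002) and Daniely (2016). Diakonikolas and Kane (2022) match low-degree moments while keeping a halfspace Bayes-optimal. Links with vanishing low-order Hermite coefficients are standard for single-index models (see Damian et al., 2024). Bounding the second moment of a mixture likelihood ratio is also standard when the labeled inputs are i.i.d. The additional work here is to allow adaptive selection of those inputs, as in the active testing model of Balcan et al. (2012).

Our feedback is at least as informative as bandit feedback on three actions, so the lower bounds apply to contextual bandits. The margin loss of Foster and Krishnamurthy (2018) charges every action whose score is at least $-\gamma'$, where the scores sum to zero. On the inputs of Theorem 2, the constant functions and the planted $r$ are linear with bounded norm. Take $\gamma'=\gamma/3$, and give the scores $r+\gamma'$, $-2\gamma'$ and $-r+\gamma'$ to $+1$, $-1$ and abstention. Exactly the action of $\xi_u$ is then charged. Similarly, $\xi_0$ is represented with a constant margin. After rescaling by a constant, the lower bounds of Corollary 1 thus apply to their benchmark.

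## B. Additional material for the adversarial setting

**Proof of Theorem 1.** We first restate EXP3-ABS with a prior $\pi$. Consider finitely many experts $e$, each recommending an action as a function of $x_1,\dots,x_t$ and incurring loss $\ell_t(e)$. The algorithm follows an expert drawn with probability proportional to $\pi(e)\exp(-\eta\sum_{s<t}\hat\ell_s(e))$. If $e$ abstains, it sets $\hat\ell_t(e)=c$. Otherwise it sets $\hat\ell_t(e)=\ell_t(e)1_{\text{learner predicts}}/P_t$, where $P_t$ is the total probability of the predicting experts.

The estimates are non-negative and unbiased. Their second moment, averaged with the current weights, is at most $c^2+1\le2$. The standard exponential weights inequality therefore gives, for every $e$,
$$\mathbb E[\widehat L_T]-\sum_{t=1}^T\ell_t(e)\le\frac{\ln(1/\pi(e))}{\eta}+\eta T.\tag{1}$$

*The experts.* For $s\in\{\pm1\}$, let $\phi_s(x)=(sx,1)$, so that $\|\phi_s(x)\|^2\le2$. An expert is a word of length $T$ over the alphabet $\{0\}\cup\{\pm1\}^2$. It maintains a vector $v_t$, with $v_1=0$. It predicts $+1$ if $v_t^\top\phi_{+1}(x_t)>0$. Otherwise it predicts $-1$ if $v_t^\top\phi_{-1}(x_t)>0$, and it abstains if neither holds. If its $t$-th letter is $(s,\sigma)$, it then sets $v_{t+1}=v_t+\sigma\phi_s(x_t)$. If the letter is $0$, it keeps $v_t$.

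Under $\pi$, letters are independent and each non-zero letter has probability $1/(32T)$. A word with $j$ non-zero letters thus has prior at least $\frac78(32T)^{-j}$. Take $\eta=B/(2T)$. Since $2\ln(8/7)\le1/2$ and $T/B\le B$, the right-hand side of (1) for such a word is at most
$$B+2Tj\ln(32T)/B.\tag{2}$$
The zero word always abstains, so the algorithm is $B$-safe.

*Simulating a pair.* Pairs with $\theta\ge1$ always abstain, so let $\theta<1$ and $v=(w,-\theta)$. Then $\|v\|^2\le2$, and the pair $\xi$ predicts $s$ exactly when $v^\top\phi_s(x)>0$. Moreover, $|v^\top\phi_s(x)|\ge|r(x)|$ for both values of $s$.

We build a word round by round. Suppose that $|r(x_t)|>\gamma$ and that the action given by $v_t$ differs from that of $\xi$. Then for some $s$, the sign $\sigma$ of $v^\top\phi_s(x_t)$ satisfies $\sigma v_t^\top\phi_s(x_t)\le0$, and we write $(s,\sigma)$. In all other rounds we write $0$.

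After $j$ updates, $v^\top v_t\ge j\gamma$ and $\|v_t\|^2\le2j$, whence $j\le4/\gamma^2$. The resulting expert has loss at most $\sum_tL(\xi,z_t)+M_T(\xi,\gamma)+j$. Adding (2) and using $B\le T$ proves the theorem. $\square$

## C. Additional material for the stochastic setting

### C.1. From testing to regret

**Proof of Proposition 1.** Let $n=\lceil8B/(a\beta\Delta)\rceil$. Then $n\le16B/(a\beta\Delta)$, and so $n\Delta^2\le m$. If $n>aT/4$, then $B>a^2\beta\Delta T/64$ and we are done. Assume $n\le aT/4$.

Under $\mathcal D_0$, every prediction has conditional expected loss at least $q=c+\beta\Delta$. Safety gives $\beta\Delta\,\mathbb E_0[Q]\le B$, and Markov's inequality gives $\Pr_0[Q\ge n]\le a/8$. Since the family is $m$-hidden, $\overline{\Pr}[Q\ge n]\le a/4$. Hence, for some $u$, the expectation of $Q$ under $\mathcal D_u$ is at most $n+aT/4\le aT/2$.

Under $\mathcal D_u$, every prediction has conditional expected loss at least $\min\{p_u,1-p_u\}\ge q-\Delta\ge c-\Delta$. The learner's expected loss is thus at least $cT-a\Delta T/2$, while that of $\xi_u$ is at most $cT-a\Delta T$. So $R\ge a\Delta T/2$. $\square$

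In all our applications $\Delta_0$ depends only on $c$, and Proposition 1 gives
$$\max\{B,R\}\ge C\,a^3\beta^2\min\{T,\ Tm/B\}.\tag{3}$$

*Likelihood ratios.* To show that a family is hidden, fix a learner, $\Delta$ and $n$. Let $I_t$ indicate that the learner makes one of its first $n$ predictions at round $t$. Define
$$Y_t=\frac{q-1_{y_t=-1}}{q(1-q)},\qquad \Lambda_t(u)=\prod_{s\le t}\big(1+I_s\Delta Y_s\psi_u(x_s)\big),\qquad W_t=\mathbb E_u[\Lambda_t(u)].$$
Here and below, $\mathbb E_u$ and $\mathbb E_{u,u'}$ average over independent uniform $u,u'\in\{\pm1\}^N$. We write $\rho=u^\top u'/N$ and $\kappa=2/c$.

Under $\Pr_0$, the variable $Y_t$ is independent of the inputs, the earlier labels and the learner's random seed. It satisfies
$$\mathbb E_0Y_t=0,\qquad\mathbb E_0|Y_t|=2,\qquad\mathbb E_0Y_t^2=\frac1{q(1-q)}\le\kappa .$$

Consider the record formed by the seed, all inputs, and the first $\min\{n,Q\}$ revealed labels. This record determines whether $Q\ge n$. Its likelihood ratio between $\mathcal D_u$ and $\mathcal D_0$ is $\Lambda_T(u)$. Therefore
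$$\overline{\Pr}[Q\ge n]-{\Pr}_0[Q\ge n]\le\mathbb E_0[(W_T-1)_+]=\mathbb E_0[(1-W_T)_+].\tag{4}$$

### C.2. Sparse inputs

Fix integers $k$ and $N$. Draw indices $i_1,\dots,i_k\in[N]$ and signs $\sigma_1,\dots,\sigma_k$ independently and uniformly. Let $\mu$ be the law of
$$x=\frac1{\sqrt2}\Big(1,\ \frac1k\sum_{j=1}^k\sigma_je_{i_j}\Big)\in\mathbb R^{1+N}.$$
Then $\|x\|\le1$. For fixed $u$, the variables $\omega_j=\sigma_ju_{i_j}$ are independent uniform signs, and their sum $S_u$ is a function of $x$. Hence any symmetric function $\psi:\{\pm1\}^k\to[-1,1]$ defines a function $\psi_u(x)=\psi(\omega)$.

Let $A_u=\{S_u>l\}$, where $l\ge0$ is an integer whose parity differs from that of $k$. Set
$$w=\frac1{\sqrt2}\Big(1,\frac u{\sqrt N}\Big),\qquad\theta=\frac12\Big(1+\frac l{k\sqrt N}\Big).$$
Then $w^\top x=\frac12\big(1+S_u/(k\sqrt N)\big)\ge0$ and $r(x)=(S_u-l)/(2k\sqrt N)$. This pair of $\mathcal E$ therefore implements $\xi_u$, and $|r(x)|\ge1/(2k\sqrt N)$. In particular, for
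$$N=\lfloor1/(5k^2\gamma^2)\rfloor,\tag{5}$$
we have $|r(x)|>\gamma$ always, so $R_T(\mathcal A,\gamma)$ is at least the regret against $\xi_u$.

Write $\psi=\sum_{J\subseteq[k]}\hat\psi(J)\chi_J$, where $\chi_J(\omega)=\prod_{j\in J}\omega_j$.

**Lemma 1.** *Suppose that $\hat\psi(J)=0$ whenever $|J|<k_0$. Let $\tau=T^{-2/k_0}$, and assume*
$$\tau^2N\ge8\ln T.\tag{6}$$
*If $n\Delta^2\le c\tau^2N/8$, then $\mathbb E_0[(1-W_T)_+]\le\sqrt{e^{3\kappa/T}-1}=O(T^{-1/2})$.*

*Proof.* The pairs $(\sigma_ju_{i_j},\sigma_ju'_{i_j})$ are independent, with centered coordinates and correlation $\rho$. By Parseval's identity,
$$\big|\mathbb E_\mu[\psi_u\psi_{u'}]\big|=\Big|\sum_J\hat\psi(J)^2\rho^{|J|}\Big|\le|\rho|^{k_0}\le T^{-2}+1_{|\rho|>\tau}.$$

The process $\Lambda_t(u)^2(1+\kappa\Delta^2)^{-\sum_{s\le t}I_s}$ is a supermartingale under $\Pr_0$, and $\sum_sI_s\le n$. Together with the Cauchy–Schwarz inequality, this gives
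$$\mathbb E_0[\Lambda_t(u)\Lambda_t(u')]\le e^{\kappa n\Delta^2}\le e^{\tau^2N/4}\quad\text{for all }u,u',t.$$

Now $W_t$ is a martingale with increments $I_t\Delta Y_t\,\mathbb E_u[\Lambda_{t-1}(u)\psi_u(x_t)]$. We average over $Y_t$ and then bound $I_t\Delta^2$ by $1$, which removes the learner's choice at round $t$. Since $x_t$ is independent of the past and $\Lambda_{t-1}\ge0$,
$$\begin{aligned}
\mathbb E_0W_t^2-\mathbb E_0W_{t-1}^2
&\le\kappa\,\mathbb E_0\mathbb E_{u,u'}\big[\Lambda_{t-1}(u)\Lambda_{t-1}(u')\,\mathbb E_\mu[\psi_u\psi_{u'}]\big]\\
&\le\kappa T^{-2}\,\mathbb E_0W_{t-1}^2+\kappa\,e^{\tau^2N/4}\Pr[|\rho|>\tau].
\end{aligned}$$
Hoeffding's inequality gives $\Pr[|\rho|>\tau]\le2e^{-\tau^2N/2}$. By (6), the last term is then at most $2\kappa T^{-2}$. As $\mathbb E_0W_{t-1}^2\ge1$, we obtain $\mathbb E_0W_t^2\le(1+3\kappa T^{-2})\mathbb E_0W_{t-1}^2$. Hence $\mathbb E_0(W_T-1)^2\le e^{3\kappa/T}-1$, and the lemma follows from the Cauchy–Schwarz inequality. $\square$

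By (4), a planted family of this form that satisfies (6) is $m$-hidden with $m=c\tau^2N/8$, provided that $a\sqrt T$ exceeds a constant. This last condition holds for large $T$ in both applications below.

### C.3. The optimal trade-off

**Proof of Theorem 2.** Let $k_0=k$ be the smallest odd integer that is at least $\ln T$, so that $\tau^2\ge e^{-4}$. Define $N$ by (5). If (6) fails, then $\gamma^{-2}=O(\ln^3T)$. Since $T/B\le B$, we get $T/(B\gamma^2)=O(B\ln^3T)$, and the claim holds for any distribution. Assume (6).

Take $l=0$. Averaging first over $\omega_k$ gives
$$\mathbb E[\chi_{[k]}(\omega)1_{S_u>0}]=\tfrac12\,\mathbb E\big[\chi_{[k-1]}(\omega)1_{\omega_1+\dots+\omega_{k-1}=0}\big]=\tfrac12(-1)^{(k-1)/2}a_k,$$
where $a_k=2^{-(k-1)}\binom{k-1}{(k-1)/2}\ge1/\sqrt{2k}$. Choose
$$\psi=(-1)^{(k-1)/2}\chi_{[k]},\qquad\beta=a_k/2,\qquad a=a_k/4,\qquad\Delta_0=\min\{c,\tfrac12-c\}.$$
Since $\mu(A_u)=1/2$, we have $\mathbb E_\mu[(\psi_u-\beta)1_{A_u}]=a$. The choice of $\Delta_0$ ensures the second condition of a planted family. By Lemma 1 and (3),
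$$\max\{B,R\}\ge Ck^{-5/2}\min\{T,\ TN/B\}.\tag{7}$$
Finally, $N\ge1/(10k^2\gamma^2)$ and $k=O(\ln T)$. $\square$

**Proof of Corollary 1.** Margin regret is at most $T$, and $\min\{s,s'\}\le\sqrt{ss'}$. Theorem 1 with $B=T^{2/3}$ therefore gives $R_T(\mathcal A_B,\gamma)=\tilde O(T^{2/3}/\gamma)$ for all $\gamma$.

A guarantee for all sequences implies the same guarantee for all distributions, so it remains to prove the lower bounds in the stochastic setting. An algorithm with guarantee $V/\gamma$ is $B$-safe for $B=\max\{2V,\sqrt T\}$, and we may assume $B\le T$. Theorem 2 at $\gamma=B^{-1/2}$ gives
$$B^{3/2}\ge\max\{B,V\sqrt B\}\ge CT/\ln^5T.$$
For large $T$ this forces $B>\sqrt T$, and so $V=B/2=\tilde\Omega(T^{2/3})$.

An algorithm with guarantee $\tilde O(T^{1-\alpha}\gamma^{-2\alpha})$ is $B$-safe for some $B=\tilde O(T^{1-\alpha})$ in $[\sqrt T,T]$. At $\gamma=B^{-1/2}$, its regret is $\tilde O(T^{1-\alpha^2})$. This contradicts Theorem 2 for large $T$. $\square$

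**Proof of Corollary 2.** Use the construction of Theorem 2 with $N=\lfloor\log_2(K-1)\rfloor$, and take the family consisting of $\xi_0$ and all the $\xi_u$. If (6) holds, apply (7). Otherwise $\ln K=O(\ln T)$, and the claim follows from $T/B\le B$ with the family $\{\xi_0\}$. $\square$

### C.4. Chow's rule in the class

**Proof of Theorem 3.** Let $\beta=1-2c$ and $\Delta_0=1/2$. Let $k=4k_0$, where $k_0\ge8/\varepsilon$ is an integer constant large enough that
$$\frac{e^{-k/8}}{1-e^{-k/8}}\le\frac\beta2.$$
Then $\tau^2\ge T^{-\varepsilon/2}$. Define $N$ by (5). If (6) fails, then $\gamma^{-2}=O(T^{\varepsilon/2}\ln T)$ and $T^{1-\varepsilon}/(B\gamma^2)=O(B)$. The claim then holds for uniformly random labels, whose Chow's rule is $\xi_0$. Assume (6).

Let $\psi$ be the average of $\chi_J$ over all sets $J\subseteq[k]$ with $|J|\ge k_0$. This function is symmetric, and $\psi(1,\dots,1)=1$. For any other $\omega$, the sum of $\chi_J(\omega)$ over *all* $J$ equals $\prod_j(1+\omega_j)=0$. By Hoeffding's inequality, the sets with $|J|<k/4$ form a fraction at most $e^{-k/8}$ of all sets. Consequently,
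$$|\psi(\omega)|\le\beta/2\quad\text{for all }\omega\ne(1,\dots,1).$$

Take $l=k-1$, so that $A_u$ is the event $\omega=(1,\dots,1)$. For $\Delta\le1/2$ we have $q\le1/2$, and
$$p_u=c(1-2\Delta)\in[0,c)\ \text{ on }A_u,\qquad c<q-\tfrac{\beta\Delta}2\le p_u\le\tfrac12+\tfrac\beta4<1-c\ \text{ off }A_u.$$
So we have a planted family with $a=2^{-k}(1-\beta)$, and $\xi_u$ is Chow's rule for $\mathcal D_u$.

The numbers $a$, $\beta$ and $k$ are constants. By Lemma 1, the family is $m$-hidden with $m\ge CT^{-\varepsilon/2}\gamma^{-2}$, and (3) gives the stated bound.

If $\gamma^{-2}\ge BT^\varepsilon$, then $m/B\ge CT^{\varepsilon/2}$. For large $T$, Proposition 1 thus uses $\Delta=1/2$, and $p_u=0$ on $A_u$. $\square$

### C.5. Gaussian inputs

Let $N=d$, $g_u=u^\top g/\sqrt d$ and $H(s)=s^3-3s$. We use two standard facts. The first is the Hermite identity $\mathbb E[H(g_u)H(g_{u'})]=6\rho^3$. The second is Gaussian hypercontractivity (Janson, 1997, Chapter 5): every polynomial $P$ in $g$ of degree at most $3$ satisfies
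$$\|P\|_{2\nu}\le(2\nu-1)^{3/2}\|P\|_2\quad\text{for all }\nu\ge1.\tag{8}$$

**Proof of Theorem 4.** Let $b=\sqrt{8\ln T}\ge3$ and $\tilde\psi_u=H(g_u)/b^3$. Define $\psi_u$ in the same way, with $g_u$ clipped to $[-b,b]$. Then $|\psi_u|\le1$.

The equation $H(s)=3$ has a single real root $s_0$, which lies in $(2,3)$. Set
$$A_u=\{g_u>s_0\},\qquad\beta=\frac3{b^3},\qquad a=\frac{15\Pr[g_u\ge3]}{b^3},\qquad\Delta_0=\tfrac12\min\{c,\tfrac12-c\}.$$
We have $\psi_u>\beta$ exactly on $A_u$, and $H(3)=18$. So this is a planted family. Since $p_u\le c+2\Delta_0\le1/2$, the rule $\xi_u$ is Chow's rule for $\mathcal D_u$.

We will show that, whenever $n\Delta^2\le cd/48$,
$$\mathbb E_0[(1-W_T)_+]\le\sqrt{34/d}+O(1/T).\tag{9}$$
This proves the theorem. Indeed, if $d$ exceeds a suitable constant times $\ln^3T$, the right-hand side is at most $a/8$. The family is then $(cd/48)$-hidden, and (3) applies with $a^3\beta^2\ge C/\ln^{15/2}T$. For smaller $d$, the claim follows from $Td/B\le Bd$.

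*Step 1: removing the clipping.* Define $\tilde\Lambda_t$ and $\tilde W_t$ as $\Lambda_t$ and $W_t$, with $\tilde\psi_u$ in place of $\psi_u$. They may be negative, but they are still martingales under $\Pr_0$. Let
$$\delta=\mathbb E\big[|g_u|^31_{|g_u|>b}\big]=O(T^{-4}\ln T).$$
Averaged over $Y_t$, the absolute value of the $t$-th factor of $\tilde\Lambda_T(u)$ equals $1$ if $|g_u|\le b$ at that round. Otherwise it is at most $1+|g_u|^3$. Hence $\mathbb E_0|\tilde\Lambda_T(u)|\le(1+\delta)^T$.

Let $G_u$ be the event that $|g_u|\le b$ at all rounds. On $G_u$, we have $\tilde\Lambda_T(u)=\Lambda_T(u)$. Given the inputs, $\Lambda_T(u)$ has mean $1$, so $\mathbb E_0[\Lambda_T(u)1_{G_u^c}]=\Pr[G_u^c]\le T\delta$. Therefore
$$\begin{aligned}
\mathbb E_0|\tilde\Lambda_T(u)-\Lambda_T(u)|
&\le\mathbb E_0|\tilde\Lambda_T(u)|-\mathbb E_0[\Lambda_T(u)1_{G_u}]+\mathbb E_0[\Lambda_T(u)1_{G_u^c}]\\
&\le(1+\delta)^T-1+2T\delta .
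\end{aligned}$$
Averaging over $u$ gives $\mathbb E_0|\tilde W_T-W_T|=O(1/T)$.

*Step 2: a potential for the remaining labels.* Let $\lambda=3\kappa\Delta^2$, so that $n\lambda\le d/8$. Let $f_j(u,u')=(1+\lambda\rho^3)^j$. This is a polynomial in $\rho$ with non-negative coefficients and constant term $1$. Each $\rho^i$ is the inner product of the $i$-th tensor powers of $u/\sqrt d$ and $u'/\sqrt d$. Hence
$$f_j(u,u')=\langle\Phi_j(u),\Phi_j(u')\rangle$$
for a finite-dimensional map $\Phi_j$ whose first coordinate is $1$. With $j_t=n-\sum_{s\le t}I_s$, define
$$Z_t=\big\|\mathbb E_u[\tilde\Lambda_t(u)\Phi_{j_t}(u)]\big\|^2=\mathbb E_{u,u'}\big[\tilde\Lambda_t(u)\tilde\Lambda_t(u')f_{j_t}\big].$$
The first coordinate shows that $Z_t\ge\tilde W_t^2$.

Consider a round with $j_{t-1}\ge1$, and write $j=j_{t-1}-1$. Define
$$F_t(x)=\mathbb E_u\big[\tilde\Lambda_{t-1}(u)\tilde\psi_u(x)\Phi_j(u)\big],\qquad V_t=\mathbb E_{u,u'}\big[\tilde\Lambda_{t-1}(u)\tilde\Lambda_{t-1}(u')\rho^3f_j\big].$$
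Both are determined before $x_t$ is drawn. The Hermite identity gives $\mathbb E_\mu\|F_t\|^2=6V_t/b^6$, and in particular $V_t\ge0$. Call the round *exceptional* if $\|F_t(x_t)\|^2>3V_t$.

The function $\|F_t\|^2$ is a sum of squares of cubic polynomials in $g$. Take $\nu=2\ln T$. By (8) and the triangle inequality, its $L^\nu(\mu)$ norm is at most
$$(2\nu)^3\cdot6V_t/b^6=\tfrac34V_t.$$
By Markov's inequality, the round is exceptional with probability at most $4^{-\nu}\le T^{-2}$. Thus an exceptional round occurs with probability at most $1/T$.

If $I_t=0$, then $Z_t=Z_{t-1}$. If $I_t=1$ and the round is not exceptional, averaging over $Y_t$ gives
$$\begin{aligned}
\mathbb E_{Y_t}[Z_t]&\le\mathbb E_{u,u'}\big[\tilde\Lambda_{t-1}(u)\tilde\Lambda_{t-1}(u')f_j\big]+\kappa\Delta^2\|F_t(x_t)\|^2\\
&\le\mathbb E_{u,u'}\big[\tilde\Lambda_{t-1}(u)\tilde\Lambda_{t-1}(u')f_j\,(1+\lambda\rho^3)\big]=Z_{t-1}.
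\end{aligned}$$

Freeze $Z_t$ and $\tilde W_t$ just before the first exceptional round, and let $W^\circ$ be the final value of the frozen $\tilde W_t$. Whether a round is exceptional is determined before its label is drawn. So the frozen $Z_t$ is a supermartingale, and the frozen $\tilde W_t$ is a martingale with mean $1$. It follows that
$$\mathbb E_0(W^\circ-1)^2\le Z_0-1 .$$

*Step 3: the initial potential.* The odd moments of $\rho$ vanish and $\binom ni\le n^i/i!$. Hence
$$Z_0=\mathbb E(1+\lambda\rho^3)^n\le\mathbb E\cosh(n\lambda\rho^3).$$
Put $\zeta=d\rho^2/8$. Then $|n\lambda\rho^3|\le\zeta$ and $(n\lambda\rho^3)^2\le8\zeta^3/d$. Using $\cosh s-1\le s^2e^{|s|}/2$ and $\zeta^3\le6e^\zeta$, we obtain
$$Z_0-1\le\frac{24}d\,\mathbb E\,e^{d\rho^2/4}\le\frac{24\sqrt2}d\le\frac{34}d.$$
The middle inequality holds because $\sqrt d\,\rho$ is $1$-sub-Gaussian.

Finally, $(1-W_T)_+\le1$ always, and $W^\circ=\tilde W_T$ when no round is exceptional. Therefore
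$$\mathbb E_0[(1-W_T)_+]\le\frac1T+\mathbb E_0|1-W^\circ|+\mathbb E_0|\tilde W_T-W_T|\le\sqrt{34/d}+O(1/T),$$
which is (9). $\square$
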